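# TIGHT BOUNDS FOR THE STABLE SET PROBLEM UNDER EVERY DEGREE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

We determine, up to an absolute constant factor, how well the unweighted stable set problem can be approximated when the distribution of the vertex degrees is bounded by a given one. One randomized polynomial-time algorithm attains the bound for all distributions. For each fixed distribution no such algorithm does better, unless NP ⊆ BPP. Under the same assumption, the best ratio for graphs of large fixed average degree $d$ is $\Theta(d/\log^{3/2}d)$, whereas for maximum degree $d$ it is $\Theta(d/\log^2 d)$.

## 1. Introduction

A set of vertices is *stable* if it spans no edge, and $\alpha(G)$ denotes the largest size of a stable set in $G$. Our graphs are unweighted, $n$ is the number of vertices, and $d_v$ is the degree of $v$. A randomized algorithm has *ratio* $R$ if it delivers a stable set of expected size at least $\alpha(G)/R$.

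Hochbaum [9] combined the preprocessing of Nemhauser and Trotter [14] with coloring and greedy heuristics. She obtained the ratio $d/2$ for maximum degree $d\ge 2$ and the nearly identical ratio $(d+1)/2$ for average degree $d$. The latter was improved to $(2d+3)/5$ by Halldórsson and Radhakrishnan [7]. Semidefinite programming gives $O(d\log\log d/\log d)$ for maximum degree [2, 8] and also for average degree [10].

For maximum degree $d$, Bansal, Gupta and Guruganesh [4] reached $d(\log\log d)^{O(1)}/\log^2d$ in $2^{O(d)}n^{O(1)}$ steps. This nearly meets the lower bound $\Omega(d/\log^2 d)$ of Austrin, Khot and Safra [3], which Bhangale and Khot [5] freed from the Unique Games Conjecture. The preprint version of [4] remarks that its results carry over to average degree by deleting the vertices of large degree. That deletion can remove the whole optimal solution, and we show that the two parameters have different thresholds.

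We treat both as special cases of a bound on the whole degree distribution. A *profile* is a random variable $D$ taking finitely many nonnegative integer values, with rational probabilities. A graph *fits* $D$ if, for every $t$, the fraction of its vertices of degree greater than $t$ is at most $\Pr[D>t]$. Fix a large absolute constant $\Delta_0$. For $\Delta\ge\Delta_0$ put

$$r(\Delta)=\frac{\Delta}{\ln^2\Delta},\qquad 
q_\Delta(d)=\begin{cases}0,& d\le\Delta,\\ \ln(d/\Delta)/\ln\Delta,&\Delta\le d\le\Delta^2,\\ 1,& d\ge\Delta^2.\end{cases}$$

Let $\Delta(D)$ be the least $\Delta\ge\Delta_0$ such that

$$\mathbb E\,q_\Delta(D)\le r(\Delta)\,\mathbb E\frac1{D+1}, \tag{1}$$

and let $R(D)=r(\Delta(D))$. Both sides of (1) are continuous in $\Delta$; the left is nonincreasing and the right is increasing. Hence (1) is an equality at $\Delta(D)$ whenever $\Delta(D)>\Delta_0$.

Our main result is that $R(D)$ is the threshold of approximability. One randomized polynomial-time algorithm has ratio $O(R(D))$ on the graphs that fit $D$, for every $D$. For each fixed $D$, ratio $\Omega(R(D))$ is necessary unless NP ⊆ BPP. The implied constants are absolute, and we do not determine them.

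Section 2 describes a semidefinite preprocessing step. Section 3 finds large stable sets in the graphs that this step produces. Section 4 assembles the algorithm, and Section 5 proves the matching lower bound. Section 6 evaluates the threshold when the $p$th moment of the degrees is at most $d^p$, with $p>0$ fixed and $d$ large and fixed. It is of order $d/(\log d)^{2-1/(p+1)}$, which gives the exponent $3/2$ for average degree.

## 2. Semidefinite preprocessing

Consider the relaxation of Lovász [13]:

$$\begin{array}{ll}\text{maximize}&\sum_v x_v,\\ \text{subject to}& |y_0|=1,\quad x_v=|y_v|^2=\langle y_0,y_v\rangle\ \text{ for all vertices } v,\\ &\langle y_u,y_v\rangle=0\ \text{ for all edges } uv.\end{array}$$

Its value $\vartheta(G)$ is at least $\alpha(G)$. We compute a feasible solution whose value is within one of the optimum, and write $x(U)=\sum_{v\in U}x_v$. As usual, we suppress the polynomial precision needed for vectors and Gaussian samples.

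The constraints imply $x_u+x_v\le1$ on every edge. If $0<x_v<1$, then

$$f_v=\frac{y_v-x_vy_0}{\sqrt{x_v(1-x_v)}}$$

is a unit vector, and $\langle f_u,f_v\rangle\le-\sqrt{x_ux_v}$ on every edge where both vectors are defined.

Given $\Delta\ge\Delta_0$, write $L=\ln\Delta$ and partition the vertices as follows.

- The set $P$ consists of the vertices with $x_v>1/2$.
- The set $B$ consists of the remaining vertices with $x_v\le\max\{1/n,\ 8q_\Delta(d_v)\}$.
- Every other vertex goes to the class $V_j$, $j\in\mathbb Z$, for which $2^j<x_vL\le2^{j+1}$.

The set $P$ is stable, and

$$x(B)\le1+8\sum_vq_\Delta(d_v). \tag{2}$$

If $V_j$ is nonempty and $z=2^j$, then $L/(2n)<z<L/2$, and:

(i) $x(V_j)\le2z|V_j|/L$;

(ii) $\langle f_u,f_v\rangle\le-z/L$ on every edge inside $V_j$;

(iii) every vertex of $V_j$ has degree at most $\Delta e^{z/4}$.

For (iii), note that $q_\Delta(d_v)<x_v/8<1$, and so $d_v\le\Delta e^{x_vL/8}$. Thus a vertex of large degree is retained only if its class has correspondingly well separated vectors.

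## 3. Vector colorable graphs

The Gaussian rounding of Karger, Motwani and Sudan [11] gains only a constant factor when the inner products on edges are about $-1/\ln\Delta$. The next theorem gains a factor of order $\ln\Delta$ in that range. Such graphs may contain cliques of size about $\ln\Delta$, so the recent bound for graphs excluding a fixed clique [15] does not apply.

**Theorem 1.** *Let $G$ have $N$ vertices and maximum degree at most $\Delta$, where $\Delta\ge100$, and let $k\ge\ln\Delta$ be an integer. Suppose there are unit vectors $f_v$ with $\langle f_u,f_v\rangle\le-1/k$ on every edge. Then a randomized algorithm, polynomial in $N$, $k$ and $\Delta$, delivers a stable set $S$ with*

$$\mathbb E|S|\ge\frac{N\ln\Delta}{64\,\Delta\ln(64k/\ln\Delta)}.$$

Like Shearer [16] and Alon [1], we study a random stable set. The new ingredient is to accompany it by particles that repel their neighbors only partially, with gradually decreasing strength. The second-moment calculation below is related to the Bochner-type identities of [6], and it is used in the manner of Hoffman's eigenvalue bound. The idea of stopping a Markov chain before it mixes, with the entropy argument that justifies this, comes from Liu, Mohanty, Raghavendra, Rajaraman and Wu [12].

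**Proof.** Put $m=\lfloor\frac12\log_2\Delta\rfloor$, $\delta=1/(32k)$ and $\eta=m\delta$. Since $\frac12\ln\Delta\le m\le k$,

$$\frac{\ln\Delta}{64k}\le\eta\le\frac1{32}.$$

A *site* is a pair $s=(v,i)$ with $v$ a vertex and $0\le i\le m$. We call $i$ its *level*, and put

$$\tau_s=1-i\delta,\qquad\lambda_s=2^{-i},\qquad f_s=f_v.$$

Write $s\sim t$ if the vertices of $s$ and $t$ are adjacent. Let $M=N(m+1)$ be the number of sites. For a set $\sigma$ of sites, let $\sigma_s$ be the indicator of $s\in\sigma$, and define

$$h_s(\sigma)=\prod_{t\in\sigma,\ t\sim s}(1-\tau_s\tau_t),\qquad \rho_s(\sigma)=(1-\sigma_s)\lambda_sh_s(\sigma).$$

Both lie in $[0,1]$, and $h_s$ does not depend on $\sigma_s$. The algorithm has a parameter $T$, fixed at the end of the proof.

*Step 0:* Set $\sigma=\emptyset$, and choose an integer uniformly from $\{0,\dots,T-1\}$.

*Step 1:* Repeat the following that many times. Choose a site $s$ uniformly. Set $\sigma_s=1$ with probability $\lambda_sh_s/(1+\lambda_sh_s)$, and $\sigma_s=0$ otherwise.

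*Step 2:* Deliver $S=\{v:(v,0)\in\sigma\}$.

Adjacent sites of level zero are never occupied together, so $S$ is stable. Expectations below refer to the distribution $\nu$ of the final $\sigma$.

*An approximate balance equation.* We claim that for every site $s$ and every function $\varphi$ with $|\varphi|\le1$,

$$\bigl|\mathbb E[\sigma_s\varphi(\sigma)]-\mathbb E[\rho_s\varphi(\sigma\cup\{s\})]\bigr|\le\varepsilon:=M\sqrt{2/T}. \tag{3}$$

Let $\pi(\sigma)$ be the probability distribution proportional to

$$\prod_{s\in\sigma}\lambda_s\prod_{\{s,t\}\subseteq\sigma,\ s\sim t}(1-\tau_s\tau_t).$$

All these weights are at most one, so $\pi(\emptyset)\ge2^{-M}$. The update $K_s$ of Step 1 resamples $\sigma_s$ from its conditional distribution under $\pi$. By the chain rule for relative entropy, every distribution $\mu$ on the support of $\pi$ satisfies

$$\mathrm{KL}(\mu\,\|\,\pi)-\mathrm{KL}(\mu K_s\,\|\,\pi)=\mathrm{KL}(\mu\,\|\,\mu K_s).$$

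Let $\nu_a$ be the distribution after $a$ updates. Convexity of relative entropy and telescoping give

$$\sum_{a<T}\frac1M\sum_s\mathrm{KL}(\nu_a\,\|\,\nu_aK_s)\le\mathrm{KL}(\nu_0\,\|\,\pi)\le M.$$

Since $\nu$ is the average of the $\nu_a$, joint convexity gives $\mathrm{KL}(\nu\,\|\,\nu K_s)\le M^2/T$ for each $s$. By Pinsker's inequality, $\|\nu-\nu K_s\|_1\le\varepsilon$. The function $\sigma_s\varphi(\sigma)-\rho_s\varphi(\sigma\cup\{s\})$ has absolute value at most one, and its mean under $\nu K_s$ is zero. This proves (3).

We first calculate as if $\varepsilon=0$, and account for the errors afterwards. Define

$$a_i=\sum_{s\text{ of level }i}\mathbb E[\lambda_sh_s],\qquad A=\sum_{i=0}^ma_i,\qquad Q=\sum_{s\sim t}\tau_s\tau_t\,\mathbb E[\rho_s\rho_t],$$

where the last sum is over ordered pairs. Taking $\varphi=1$ in (3) gives $\mathbb E\sigma_s=\mathbb E\rho_s$. Since $\rho_s\le\lambda_sh_s\le\rho_s+\sigma_s$, it follows that

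$$\mathbb E|\sigma|\le A,\qquad a_0\le2\,\mathbb E|S|. \tag{4}$$

*The vectors bound $Q$.* Let $\xi_s=\sigma_s-\rho_s$. Then $\xi_s^2=\sigma_s+\rho_s^2$, so $\sum_s\mathbb E\xi_s^2\le2A$. For $s\ne t$, apply (3) with $\varphi=\xi_t$:

$$\mathbb E[\xi_s\xi_t]=\mathbb E\bigl[\rho_s\,\bigl(\xi_t(\sigma\cup\{s\})-\xi_t(\sigma)\bigr)\bigr]=
\begin{cases}\tau_s\tau_t\,\mathbb E[\rho_s\rho_t],&s\sim t,\\0,&\text{otherwise.}\end{cases}$$

Consequently

$$0\le\mathbb E\Bigl|\sum_s\xi_sf_s\Bigr|^2\le2A-Q/k,\qquad\text{and so}\qquad Q\le2kA. \tag{5}$$

*Level zero carries a constant share.* Let $s=(v,i)$ with $i\ge1$, and let $s'=(v,i-1)$. Each factor of $h_s$ exceeds the corresponding factor of $h_{s'}$ by $\delta\tau_t$. Changing one factor at a time gives

$$h_s-h_{s'}\le\delta\sum_{t\sim s}\tau_t\,\sigma_t\,h_s(\sigma\setminus\{t\}).$$

By (3) at the site $t$, the mean of $\sigma_th_s(\sigma\setminus\{t\})$ is $\mathbb E[\rho_th_s]$. By (3) at the site $s$,

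$$\mathbb E[\sigma_s\rho_t]=\mathbb E[\rho_s\,\rho_t(\sigma\cup\{s\})]\le\mathbb E[\rho_s\rho_t].$$

Now use $\lambda_sh_s\le\rho_s+\sigma_s$ and $\tau_s\ge1/2$ to obtain

$$\lambda_s\,\mathbb E[h_s-h_{s'}]\le4\delta\sum_{t\sim s}\tau_s\tau_t\,\mathbb E[\rho_s\rho_t].$$

Sum over all sites of positive level. Since $\lambda_s=\lambda_{s'}/2$, inequality (5) yields

$$\frac A2-a_0\le\sum_{i=1}^m\Bigl(a_i-\frac{a_{i-1}}2\Bigr)\le4\delta Q\le\frac A4.$$

Together with (4), this gives $A\le4a_0\le8\,\mathbb E|S|$.

We have used (3) $O(M^2)$ times, with coefficients $O(k)$. Therefore, for the actual value of $\varepsilon$, there is a nonnegative $\gamma=O(kM^2\varepsilon)$ such that

$$\mathbb E|\sigma|\le A+\gamma\le8\,\mathbb E|S|+2\gamma. \tag{6}$$

*The last level is large.* Let $Y_v$ count the sites of $\sigma$ whose vertices are adjacent to $v$, and put $y=\Delta(A+\gamma)/N$. By (6), the average of $\mathbb EY_v$ over $v$ is at most $y$. Every factor of $h_{(v,m)}$ is at least $\eta$, so $h_{(v,m)}\ge\eta^{Y_v}$. Jensen's inequality gives

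$$\frac{Ny}\Delta\ge a_m\ge2^{-m}N\eta^y\ge\frac{N\eta^y}{\sqrt\Delta}.$$

As $y\le2^y\le\eta^{-y}$, we conclude that $\eta^{-2y}\ge\sqrt\Delta$. Hence

$$A+\gamma\ge\frac{N\ln\Delta}{4\Delta\ln(64k/\ln\Delta)}.$$

Choose $T$, polynomial in $N$, $k$ and $\Delta$, so large that $2\gamma$ is at most half of the right side. The theorem now follows from (6). □

The vectors enter only the analysis; the algorithm above never reads them.

## 4. Graphs with arbitrary degrees

Let $\Psi(t)$ be the probability that a standard Gaussian exceeds $t$. Shifting the density shows that, for $t,u\ge0$,

$$\Psi(t+u)\le e^{-ut}\Psi(t). \tag{7}$$

**Theorem 2.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following property. In every graph $G$, the algorithm delivers a stable set $S$ with $|S|\ge\sum_v1/(d_v+1)$ such that, for every $\Delta\ge\Delta_0$,*

$$\alpha(G)\le\vartheta(G)\le C\,r(\Delta)\,\mathbb E|S|+8\sum_vq_\Delta(d_v).$$

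**Proof.** It suffices to consider integers $\Delta$ between $\Delta_0$ and $\max\{n,\Delta_0\}$. Indeed, rounding $\Delta$ up changes $r(\Delta)$ by a bounded factor, and the last sum vanishes when $\Delta\ge n$. The algorithm carries out Steps 1 and 2 for each such $\Delta$.

*Step 0:* Solve the relaxation of Section 2. Also run the greedy heuristic that repeatedly selects a vertex of minimum degree; it finds at least $\sum_v1/(d_v+1)$ vertices [17].

*Step 1:* Form $P$, $B$ and the classes $V_j$.

*Step 2:* In every nonempty class $V_j$ find a stable set $S_j$, as described below.

*Step 3:* Deliver the largest of the greedy solution and all the sets $P$ and $S_j$.

Fix $\Delta$ and $j$, and write $z=2^j$ and $r=r(\Delta)$. Implied constants are absolute.

Suppose first that $j\le0$. By (ii) and (iii), Theorem 1 applies to $G[V_j]$ with degree bound $2\Delta$ and $k=\lceil2L/z\rceil\le4n+1$. It gives

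$$\mathbb E|S_j|=\Omega\Bigl(\frac{|V_j|\,L}{(1+|j|)\Delta}\Bigr).$$

By (i),

$$x(V_j)=O\bigl(2^j(1+|j|)\bigr)\,r\,\mathbb E|S_j|. \tag{8}$$

Suppose next that $j\ge1$. We first thin the class by the threshold method of [11]. Put $t=\sqrt{L/2}$ and $p=\Psi(t)$. Since $\Delta_0$ is large, $\Delta^{-1/3}\le p\le\Delta^{-1/4}$. Draw a standard Gaussian vector $g$, and mark those $v\in V_j$ for which $\langle g,f_v\rangle\ge t$.

Let $uv$ be an edge inside $V_j$, with $\langle f_u,f_v\rangle=-a\le-z/L$. Then

$$\langle g,f_u\rangle=-a\langle g,f_v\rangle+\sqrt{1-a^2}\,Z,$$

where $Z$ is a standard Gaussian independent of $\langle g,f_v\rangle$. If $v$ is marked, then $u$ can be marked only when $Z\ge t+at$. By (7), this has probability at most $pe^{-z/2}$. By (iii), a marked vertex therefore has at most $p\Delta e^{-z/4}$ marked neighbors in expectation.

Let $U_j$ consist of the marked vertices with at most

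$$\Delta_j=2p\Delta e^{-z/4}$$

marked neighbors. Markov's inequality gives $\mathbb E|U_j|\ge p|V_j|/2$. Since $z<L/2$, we have $\sqrt\Delta\le\Delta_j\le\Delta$. Apply Theorem 1 to $G[U_j]$ with degree bound $\Delta_j$ and $k=\lceil L\rceil$. It gives

$$\mathbb E|S_j|=\Omega\Bigl(\frac{p|V_j|\,L}{\Delta_j}\Bigr)=\Omega\Bigl(\frac{|V_j|\,L\,e^{z/4}}{\Delta}\Bigr).$$

By (i),

$$x(V_j)=O\bigl(ze^{-z/4}\bigr)\,r\,\mathbb E|S_j|. \tag{9}$$

The coefficients in (8) and (9) have a bounded sum over $j$, and $\mathbb E|S_j|\le\mathbb E|S|$. Thus $\sum_jx(V_j)=O(r\,\mathbb E|S|)$. Finally,

$$\vartheta(G)\le1+|P|+x(B)+\sum_jx(V_j),$$

and (2) completes the proof. □

**Corollary 2A.** *For every profile $D$, the algorithm of Theorem 2 has ratio at most $(C+8)R(D)$ on the graphs that fit $D$.*

**Proof.** Take $\Delta=\Delta(D)$. The function $q_\Delta(d)$ is nondecreasing in $d$ and $1/(d+1)$ is decreasing. By (1),

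$$\sum_vq_\Delta(d_v)\le n\,\mathbb E\,q_\Delta(D)\le R(D)\,n\,\mathbb E\frac1{D+1}\le R(D)\sum_v\frac1{d_v+1}\le R(D)\,|S|.\qquad\square$$

In particular, taking $\Delta=d$ in Theorem 2 gives ratio $O(d/\log^2d)$ for maximum degree $d\ge\Delta_0$, matching the lower bound of [3, 5].

## 5. Hard graphs with a given profile

For $0<b<1/2$ and $0<\beta<1/2$, let $\Gamma(b,\beta)=\Pr[X\ge t,\ Y\ge t]$. Here $\Psi(t)=\beta$, and $X,Y$ are jointly Gaussian, standard, and have correlation $-b/(1-b)$.

We use the following gap result. Austrin, Khot and Safra [3] proved it under the Unique Games Conjecture, with $b$ in place of $b/2$. The reduction of Bhangale and Khot [5], followed by the sparsification in [3], removes the conjecture at the cost of that factor.

**Gap theorem** [3, 5]. *There are absolute constants $\beta_0>0$ and $C_0\ge1$ with the following property. For fixed $0<b<1/2$ and $0<\beta<\beta_0$, it is NP-hard, under randomized reductions with error probability $o(1)$, to distinguish*

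$$\alpha(G)\ge(b/2-\beta)\,|V(G)|\qquad\text{from}\qquad\alpha(G)\le2\beta\,|V(G)|$$

*in graphs of maximum degree at most $C_0\,\beta\ln(1/\beta)/\Gamma(b,\beta)$.*

The lower bound for maximum degree uses one value of $b$. For a general profile we use a different value at each large degree, and fill the small degrees with cliques.

**Theorem 3.** *There is an absolute constant $c>0$ such that, unless NP ⊆ BPP, for no fixed profile $D$ does a randomized polynomial-time algorithm have ratio less than $cR(D)$ on the graphs that fit $D$.*

**Proof.** Write $\Delta=\Delta(D)$, $L=\ln\Delta$, $r=R(D)$ and $\kappa=\mathbb E[1/(D+1)]$. By making $c$ small we may assume that $\Delta>\Delta_0$. Then $\mathbb E\,q_\Delta(D)=\kappa r$.

We begin with an estimate of $\Gamma$. Suppose that $b\le1/20$ and $t\ge1$, and put $a=b/(1-b)$. By (7), a standard Gaussian lies in $[t,t+1]$ with probability at least $\beta/2$. Write $Y=-aX+\sqrt{1-a^2}\,Z$. If $t\le X\le t+1$, then $Z\ge(1+3a)t$ implies $Y\ge t$.

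Shifting the interval $[t,t+1]$ by $3at$ multiplies the Gaussian density on it by at least $e^{-9at^2}$. This is at least $\beta^{18a}$, because $\beta\le e^{-t^2/2}$. Therefore

$$\Gamma(b,\beta)\ge\tfrac14\beta^{2+18a}\ge\tfrac14\beta^{2+20b}. \tag{10}$$

For each value $d>\Delta$ of the profile, put

$$\theta(d)=q_\Delta(d)+1/L,\qquad\beta=4eC_0L/\Delta,$$

and choose a rational $b$ between $\theta(d)/50$ and $\theta(d)/40$. Then $b\le1/20$ and $\beta\ge1/\Delta$. As $\Delta_0$ is large, we also have $t\ge1$, $\beta<\beta_0$ and $\beta\le\theta(d)/200$. Furthermore,

$$\beta^{-20b}\le e^{\theta(d)L}\le ed/\Delta.$$

By (10), the degree bound in the gap theorem is at most

$$\frac{4C_0L}\beta\cdot\frac{ed}\Delta=d.$$

Since $\theta(d)\ge1/L$, we have $2\beta\le8eC_0\,\theta(d)/r$. Thus from a Boolean formula we obtain a graph $G_d$ of maximum degree at most $d$ such that, with probability $1-o(1)$,

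$$\frac{\alpha(G_d)}{|V(G_d)|}\ \begin{cases}\ge\theta(d)/200&\text{if the formula is satisfiable,}\\ \le8eC_0\,\theta(d)/r&\text{otherwise.}\end{cases}$$

Use the same formula for all values $d>\Delta$. For each value $d\le\Delta$, let $G_d$ be a clique on $d+1$ vertices.

Let $G$ be a disjoint union of copies of the graphs $G_d$, in which the copies of $G_d$ contain exactly a fraction $\Pr[D=d]$ of the vertices. The profile is fixed and its probabilities are rational, so $G$ can be taken to have polynomially many vertices, say $n$. It fits $D$. Put

$$W=\sum_{d>\Delta}\Pr[D=d]\,\theta(d)\ \ge\ \mathbb E\,q_\Delta(D)=\kappa r.$$

With probability $1-o(1)$, a satisfiable formula gives $\alpha(G)\ge Wn/200$, and an unsatisfiable formula gives

$$\alpha(G)\le8eC_0Wn/r+\kappa n\le(8eC_0+1)\,Wn/r.$$

An algorithm of ratio less than $r/(400(8eC_0+1))$, repeated polynomially many times, distinguishes the two cases with high probability. □

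## 6. Graphs of bounded average degree

**Theorem 4.** *Fix $p>0$. For $d$ sufficiently large, consider the graphs with $\frac1n\sum_vd_v^{\,p}\le d^p$, and put*

$$R_p(d)=\frac d{(\ln d)^{2-1/(p+1)}}.$$

*On these graphs the algorithm of Theorem 2 has ratio $O_p(R_p(d))$. Unless NP ⊆ BPP, for each fixed large $d$ every randomized polynomial-time algorithm has ratio $\Omega_p(R_p(d))$ on them.*

**Proof.** Put $\ell=(\ln d)^{1/(p+1)}$, so that

$$R_p(d)=\frac{d\ell}{\ln^2d}=\frac d{\ell^p\ln d}.$$

For the upper bound take $\Delta=d\ell$. Then $r(\Delta)\le R_p(d)$. The inequality $\ln u\le u^p/p$ gives

$$\sum_vq_\Delta(d_v)\le\sum_v\frac{(d_v/\Delta)^p}{p\ln\Delta}\le\frac n{p\,\ell^p\ln d}=\frac{R_p(d)}p\cdot\frac nd.$$

At least half of the vertices have degree at most $2^{1/p}d$, so $|S|\ge\sum_v1/(d_v+1)=\Omega_p(n/d)$. Theorem 2 now gives the asserted ratio.

For the lower bound let $d_1=\lfloor2^{-1/p}d\rfloor$ and $d_2=\lceil d\ell\rceil$. Choose a rational $\gamma$ between $\frac14(d/d_2)^p$ and $\frac12(d/d_2)^p$. Let $D$ equal $d_2$ with probability $\gamma$, and $d_1$ otherwise. Then $\mathbb ED^p\le d^p$, so every graph that fits $D$ belongs to our class.

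Take $\Delta=\zeta d_2$, where $\zeta\le1/e$ is a constant depending on $p$. For large $d$,

$$\mathbb E\,q_\Delta(D)\ge\frac\gamma{\ln d_2}=\Omega_p\Bigl(\frac\ell{\ln^2d}\Bigr),\qquad r(\Delta)\,\mathbb E\frac1{D+1}=O_p\Bigl(\frac{\zeta\,\ell}{\ln^2d}\Bigr).$$

If $\zeta$ is small enough, (1) fails at $\Delta$. Hence $R(D)\ge r(\Delta)=\Omega_p(R_p(d))$, and Theorem 3 applies. □

**Corollary 4A.** *For large $d$, the unweighted stable set problem in graphs of average degree at most $d$ has a randomized polynomial-time algorithm of ratio $O(d/\log^{3/2}d)$. For fixed large $d$ this is best possible up to an absolute constant factor, unless NP ⊆ BPP.*

The extremal graphs for average degree consist mostly of cliques. About one vertex in $\sqrt{\ln d}$ belongs to a hard subgraph of degree about $d\sqrt{\ln d}$. The cliques bring the average degree down to $d$, while adding to $\alpha(G)$ only about as much as the hard subgraph already has in the unsatisfiable case. This accounts for the factor $\sqrt{\log d}$ between average and maximum degree.
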